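# A LIFTING THAT ACCELERATES THE EXTRAGRADIENT METHOD AND FORCES ITS STRONG CONVERGENCE FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We rewrite a solvable monotone, $L$-Lipschitz variational inequality in a Hilbert space as a variational inequality in a space of sequences, using an ellipsoid that does not depend on the operator. On the new problem, Korpelevich's extragradient method with a constant step $\lambda\le 1/(2L)$ converges strongly, and its last iterate has residual $o(1/n)$. No anchor, momentum or restart is used. The residual estimate holds afresh from every iterate. Hence a Hölder error bound of exponent $\gamma<1$ gives the rate $n^{-\gamma/(1-\gamma)}$ in norm up to logarithms, and a linear error bound gives linear convergence. A variant with the same guarantees stores $O(\log(1/\varepsilon))$ vectors to reach residual $\varepsilon$. The same lifting turns a nonexpansive mapping with a fixed point into one whose Picard iterates converge strongly with displacement $o(1/n)$. We apply the method to common solutions of generalized equilibrium, fixed point and variational inequality problems. The limit need not be the solution nearest to the starting point.

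**Key words:** *extragradient method, variational inequality, nonexpansive mapping, generalized equilibrium problem, strong convergence, acceleration, error bound*

**Mathematics Subject Classification:** *47J20, 47H09, 47J25, 65K15*

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For a monotone, $L$-Lipschitz mapping $A:C\to H$, we consider the problem

$$\text{find } x\in C \text{ with } \langle Ax,y-x\rangle\ge0\quad\text{for all } y\in C. \tag{1.1}$$

Its solution set is $VI(C,A)$. We measure accuracy by the residual $\operatorname{res}_A(x)=\operatorname{dist}(0,Ax+N_Cx)$.

The basic algorithm for (1.1) is the extragradient method of Korpelevich [12]:

$$y_n=P_C(x_{n-1}-\lambda Ax_{n-1}),\qquad x_n=P_C(x_{n-1}-\lambda Ay_n). \tag{1.2}$$

It has two drawbacks. In infinite dimensions only weak convergence is guaranteed. Also, its worst-case residual has order $n^{-1/2}$ [4, 8, 9], although order $n^{-1}$ is attainable by other methods. For a nonexpansive mapping, Mann's iteration has the corresponding drawbacks [1, 7].

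Peng and Yao [21], following Nadezhkina and Takahashi [18], address the first drawback. Their problem also contains a nonexpansive mapping $S:C\to C$ and the generalized equilibrium problem

$$\text{find } x\in C\text{ with } F(x,y)+\langle Bx,y-x\rangle\ge0\quad\text{for all } y\in C, \tag{1.3}$$

whose solution set is $GEP(F)$. From $x_n$ they compute a point $z_n$ by a resolvent step, an extragradient step and a Mann step. They then take the hybrid step

$$x_{n+1}=P_{C_n\cap Q_n}x_1,\qquad \begin{aligned}C_n&=\{z:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n&=\{z:\langle x_n-z,x_1-x_n\rangle\ge0\}.\end{aligned} \tag{1.4}$$

They prove strong convergence to the point of $Fix(S)\cap VI(C,A)\cap GEP(F)$ nearest to $x_1$, without a rate. Pang [19] showed that hybrid steps can converge sublinearly even under a linear error bound.

Later work changes the iteration in three main ways.

- *Anchoring* of Halpern type gives strong convergence and residual $O(1/n)$; see [15] for nonexpansive mappings and [5, 25] for monotone problems. Adaptive anchoring parameters are studied in [10] and, for contractions, in [24].
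- *Momentum* gives residual $o(1/n)$ together with weak convergence [3, 22].
- *Restarting* an anchored method gives accelerated rates under growth conditions or error bounds [16, 20].

We have not found a method for which all of these conclusions have been proved together.

In this paper we keep the iteration (1.2) and change the problem. We write the unknown as an average $x=\sum_{j\ge0}w_jv_j$ with fixed weights, and confine the auxiliary vectors to the ellipsoid

$$\sum_{j\ge1}4^j\|v_j\|^2\le\rho^2,$$

where $\rho>0$ is arbitrary. Since $v_0$ is free, this puts no restriction on $x$. Suppose that (1.1) is solvable, apply (1.2) with $\lambda\le1/(2L)$ to the variational inequality in $(v_0,v_1,\dots)$, and put $\delta_m=\operatorname{dist}(x_m,VI(C,A))$. We prove that $\{x_n\}$ converges strongly to a solution and that

$$\operatorname{res}_A(x_{m+n})\le\frac{c}{\lambda n}\,\Lambda(\delta_m)\quad(m\ge0,\ n\ge1),\qquad \Lambda(t)=t\log^2\!\Big(e+\frac\rho t\Big)+\frac{t^2}{\rho}. \tag{1.5}$$

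Here and below, $c$ denotes an absolute constant that may change from line to line, and $\Lambda(0)=0$.

For $m=0$, $\lambda=1/(2L)$ and $\rho$ comparable to $\delta_0$, (1.5) is the optimal worst-case order $L\delta_0/n$. For $m=\lfloor n/2\rfloor$ it gives $o(1/n)$. Because $m$ is arbitrary, the method behaves, up to logarithms, like an accelerated method restarted at every iteration. We deduce rates in norm under error bounds, an analogous theorem for Picard iteration, and a strong convergence theorem with rates for the problem of [21].

The proof uses the Lagrange multiplier of the ellipsoid in two ways. It reduces the distance to the solution set and, through the curvature of the ellipsoid, it reduces the residual. Since the semi-axes cover all small scales, these two effects cannot both be small.

Several ingredients have earlier sources. Auxiliary variables confined at many scales are modelled on Prandtl–Ishlinskii hysteresis [13]. The strong convergence argument adapts the classical one for sequences that are Fejér monotone with respect to a set with interior [2, Chapter 5]. Curvature of a feasible set is known to speed up other methods [11, 14]. Monotonicity of the extragradient residual is due to [4, 9], and we adapt the short form of its proof in [23].

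## 2 Preliminaries

For $x,z\in C$, the definition of the normal cone gives

$$\langle Ax,x-z\rangle\le\operatorname{res}_A(x)\,\|x-z\|. \tag{2.1}$$

Thus $VI(C,A)$ is the zero set of $\operatorname{res}_A$. It is closed and convex when $A$ is monotone and continuous. If $A=I-T$ with $T:C\to C$, the choice $z=Tx$ gives

$$\|x-Tx\|\le\operatorname{res}_{I-T}(x),\qquad VI(C,I-T)=Fix(T). \tag{2.2}$$

For (1.3) we use the standard conditions on $F:C\times C\to\mathbf R$:

- (A1) $F$ vanishes on the diagonal;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([6]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=T_rx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Let $B:C\to H$ be $\alpha$-inverse-strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. For $0<r\le2\alpha$ the mapping $I-rB$ is nonexpansive. Hence $U=T_r(I-rB):C\to C$ is nonexpansive, and $Fix(U)=GEP(F)$.

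We now define the lifting. Fix $\rho>0$ and put

$$w_j=\frac1{(j+1)(j+2)}\ \ (j\ge0),\qquad \rho_j=2^{-j}\rho,\quad a_j=\frac1{w_j\rho_j^2}\ \ (j\ge1),\qquad a_0=\rho_\infty=0.$$

Then $w_0=1/2$, $\sum_jw_j=1$, and $w_j/2\le w_{j+1}\le w_j$ for $j\ge1$.

Let $\mathbf H$ be the Hilbert space of sequences $\mathbf v=(v_j)_{j\ge0}$ in $H$ with $\|\mathbf v\|^2=\sum_jw_j\|v_j\|^2<\infty$. Bold letters denote its elements. Define

$$E\mathbf v=\sum_{j\ge0}w_jv_j,\qquad q(\mathbf v)=\sum_{j\ge1}\frac{\|v_j\|^2}{\rho_j^2},\qquad K=\{\mathbf v:E\mathbf v\in C,\ q(\mathbf v)\le1\}.$$

We have $\|E\mathbf v\|\le\|\mathbf v\|$. The set $K$ is closed and convex, and $E(K)=C$ because $E(2x,0,0,\dots)=x$. For $J\in\{1,2,\dots,\infty\}$, let $\mathbf H_J$ be the subspace on which $v_j=0$ for $j>J$, and let $K_J=K\cap\mathbf H_J$.

The lifted operator is

$$\mathbf A\mathbf v=(AE\mathbf v,AE\mathbf v,\dots),\qquad\mathbf v\in K.$$

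It satisfies $\langle\mathbf A\mathbf v,\mathbf u\rangle=\langle AE\mathbf v,E\mathbf u\rangle$. Hence $\mathbf A$ is monotone and $L$-Lipschitz, and

$$VI(K,\mathbf A)=\{\mathbf v\in K:E\mathbf v\in VI(C,A)\}.$$

**Lemma 2.2.** *(i) If $\mathbf v=P_{K_J}\mathbf b$, there are $\xi\in N_C(E\mathbf v)$ and $\mu\ge0$ such that $\mu q(\mathbf v)=\mu$ and*

$$b_j-v_j=\xi+\mu a_jv_j\qquad(0\le j\le J). \tag{2.3}$$

*(ii) If $\mathbf v,\mathbf p\in K$, $\xi\in N_C(E\mathbf v)$, $\mu\ge0$ and $\mu q(\mathbf v)=\mu$, then*

$$\sum_jw_j\langle\xi+\mu a_jv_j,\,v_j-p_j\rangle\ge\frac\mu2\big(1-q(\mathbf p)+q(\mathbf v-\mathbf p)\big)\ge0. \tag{2.4}$$

*Proof.* (i) The convex set $Z=\{\mathbf z\in\mathbf H_J:E\mathbf z\in C,\ q(\mathbf z)<\infty\}$ contains a point with $q=0$. By the multiplier theorem under Slater's condition [17, Section 8.3], there is $\mu\ge0$ such that $\mu q(\mathbf v)=\mu$ and $\mathbf v$ minimizes $\|\mathbf z-\mathbf b\|^2+\mu q(\mathbf z)$ on $Z$. Put $\xi=b_0-v_0$. Varying $z_0$ alone gives $\xi\in N_C(E\mathbf v)$. Varying $z_0$ and $z_j$ with $E\mathbf z$ fixed gives (2.3).

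(ii) The left side equals

$$\langle\xi,E\mathbf v-E\mathbf p\rangle+\tfrac\mu2\big(q(\mathbf v)-q(\mathbf p)+q(\mathbf v-\mathbf p)\big),$$

and the first term is nonnegative. □

Formula (2.3) shows how to compute the projection. For a trial value of $\mu$, put

$$\theta=\sum_{j\le J}\frac{w_j}{1+\mu a_j},\quad \bar b=\sum_{j\le J}\frac{w_jb_j}{1+\mu a_j},\quad \xi=\frac{\bar b-P_C\bar b}{\theta},\quad v_j=\frac{b_j-\xi}{1+\mu a_j}.$$

If $\mu=0$ gives $q(\mathbf v)\le1$, this is the projection. Otherwise $\mu$ solves the monotone scalar equation $q(\mathbf v)=1$. Each trial needs one projection onto $C$ and no evaluation of $A$.

The next lemma contains the main argument.

**Lemma 2.3.** *Let $\Omega\subset C$ be nonempty, closed and convex, and let $1\le J_1\le J_2\le\dots\le\infty$. Let $\mathbf v^0\in K_{J_1}$ and $\mathbf v^n\in K_{J_n}$, and put $x_n=E\mathbf v^n$ and $\mathbf u^n=\mathbf v^{n-1}-\mathbf v^n$. Suppose that there are $d_n\in H$ and $\mu_n,\tau_n\ge0$ such that, for all $n\ge1$:*

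*(D1) $\mu_nq(\mathbf v^n)=\mu_n$, and $u^n_j=d_n+\mu_na_jv^n_j$ for $0\le j\le J_n$;*

*(D2) for every $\mathbf p\in K_{J_n}$ with $E\mathbf p\in\Omega$,*
$$\|\mathbf v^n-\mathbf p\|^2+\mu_n\big(1-q(\mathbf p)+q(\mathbf v^n-\mathbf p)\big)\le\|\mathbf v^{n-1}-\mathbf p\|^2;$$

*(D3) $\frac12\|\mathbf u^n\|\le\tau_n\le3\|\mathbf u^n\|$ and $\tau_{n+1}^2+\mu_{n+1}q(\mathbf u^{n+1})\le\tau_n^2$;*

*(D4) $\rho_{J_{n+1}}\le\|\mathbf u^n\|/48$.*

*Then $\{\mathbf v^n\}$ converges strongly. Moreover, for $m\ge0$, $n\ge1$ and $z\in\Omega$,*

$$\|x_{m+n}-z\|\le\sqrt2\,\|x_m-z\|,\qquad \tau_{m+n}\le\frac cn\,\Lambda\big(\operatorname{dist}(x_m,\Omega)\big). \tag{2.5}$$

*Proof.* The hypotheses are invariant under a shift of the index, so we may take $m=0$. Put $\delta=\operatorname{dist}(x_0,\Omega)$.

*Step 1: elementary bounds.* Given $z\in\Omega$, let $\mathbf p$ be $\mathbf v^0$ with $v^0_0$ replaced by $v^0_0+2(z-x_0)$. Then

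$$\mathbf p\in K_{J_1},\qquad E\mathbf p=z,\qquad\|\mathbf v^0-\mathbf p\|^2=2\|x_0-z\|^2. \tag{2.6}$$

So (D2) gives the first inequality in (2.5). With $z=P_\Omega x_0$ it also gives $\|\mathbf u^n\|\le2\sqrt2\,\delta$, and hence $\tau_n\le9\delta$. If $\delta=0$, the sequence is constant and we are done. Assume $\delta>0$.

By (D1), and by (2.4) with $\xi=0$ and $\mathbf p=\mathbf v^{n-1}$, we have $\|\mathbf u^n\|^2\le\langle d_n,E\mathbf u^n\rangle$. Therefore

$$\tau_n\le3\|\mathbf u^n\|\le3\|d_n\|. \tag{2.7}$$

*Step 2: the multipliers at small scales.* For $i\ge1$ put $q_i(\mathbf v)=\sum_{j\ge i}\|v_j\|^2/\rho_j^2$. Define $\mathbf p\in K_{J_1}$ by $p_j=v_j^0$ for $1\le j<i$, by $p_j=0$ for $j\ge i$, and by choosing $p_0$ so that $E\mathbf p=P_\Omega x_0$.

Let $T=\sum_{j\ge i}w_j\|v^0_j\|^2$. Then $T\le w_i\rho_i^2q_i(\mathbf v^0)$ and $\|\sum_{j\ge i}w_jv_j^0\|^2\le T/2$. Hence

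$$\|\mathbf v^0-\mathbf p\|^2=2\Big\|x_0-P_\Omega x_0-\sum_{j\ge i}w_jv^0_j\Big\|^2+T\le4\delta^2+3w_i\rho_i^2q_i(\mathbf v^0).$$

Now sum (D2). For $i=1$ we have $q(\mathbf p)=0$, so

$$M:=\sum_n\mu_n\le4\delta^2+\rho^2/8. \tag{2.8}$$

For general $i$ we have $1-q(\mathbf p)\ge q_i(\mathbf v^0)$ and $q(\mathbf v^n-\mathbf p)\ge q_i(\mathbf v^n)$, so

$$Mq_i(\mathbf v^0)+\sum_n\mu_nq_i(\mathbf v^n)\le4\delta^2+3w_i\rho_i^2q_i(\mathbf v^0).$$

From now on, let $i\ge1$ be the least index with $3w_i\rho_i^2\le M+\delta^2$. Since $q_i(\mathbf v^0)\le1$, the numbers $P_n=\mu_nq_i(\mathbf v^n)$ satisfy

$$\sum_nP_n\le5\delta^2. \tag{2.9}$$

Let $k\ge1$ be the least index with $\rho_k\le\delta$. Then $i\le k$, and

$$\Gamma:=\frac\delta{w_k}+\frac{\delta^2}\rho\quad\text{satisfies}\quad 6\delta\le\Gamma\le c\Lambda(\delta).$$

Put $\beta_n=\sqrt{\mu_nP_n}$, so that $\beta_n\le\mu_n$. We claim that

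$$\sum_n\beta_n\le\delta\sqrt{5M}\le c\,w_i\rho_i\,\Gamma. \tag{2.10}$$

The first inequality follows from (2.9) and the Cauchy–Schwarz inequality. If $i=1$, the second follows from (2.8) and $w_1\rho_1=\rho/12$. If $i>1$, minimality gives $M<3w_{i-1}\rho_{i-1}^2\le24w_i\rho_i^2$, and the second follows from $w_i^{-1/2}\le w_k^{-1}$.

*Step 3: the time needed to halve $\tau_n$.* For $\sigma>0$ let

$$I=\{n\ge2:\ \sigma/2<\tau_n\le\tau_{n-1}\le\sigma\}.$$

We show that $\#I\le c\Gamma/\sigma$. We may assume that $I\ne\emptyset$, so $\sigma<18\delta$. Put $D_n=\mu_nq(\mathbf u^n)$. By (D3),

$$\sum_{n\in I}D_n\le\sigma^2. \tag{2.11}$$

Let $n\in I$. By (D3) and (D4), $\rho_{J_n}\le\sigma/24<\delta$, so $J_n\ge k\ge i$. For $j\ge i$ we have $\|v^n_j\|\le\rho_j\sqrt{q_i(\mathbf v^n)}$. Thus (D1) and (2.7) give

$$\frac\sigma6<\|d_n\|\le\|u^n_j\|+\frac{\beta_n}{w_j\rho_j}\qquad(i\le j\le J_n). \tag{2.12}$$

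By (2.10), at most $c\Gamma/\sigma$ indices $n$ satisfy $\beta_n>\sigma w_i\rho_i/12$. Consider any other $n\in I$. The inequality

$$\beta_n\le\sigma w_j\rho_j/12 \tag{2.13}$$

holds for $j=i$. On the other hand, there is a finite $j\in[i,J_n]$ with $\rho_j\le\sigma/24$. For that index $\|u_j^n\|\le2\rho_j\le\sigma/12$, so (2.12) shows that (2.13) fails.

Since $w_j\rho_j$ decreases, there is a largest $j=j(n)$ satisfying (2.13), and $i\le j<J_n$. For this $j$, (2.12) and maximality yield

$$\sqrt{q(\mathbf u^n)}\ge\frac{\|u^n_j\|}{\rho_j}>\frac\sigma{12\rho_j},\qquad \beta_n>\frac{\sigma w_{j+1}\rho_j}{24}.$$

If $j(n)<k$, then

$$\sqrt{D_nP_n}=\beta_n\sqrt{q(\mathbf u^n)}>\frac{\sigma^2w_k}{288}.$$

By (2.9) and (2.11), $\sum_{n\in I}\sqrt{D_nP_n}\le\sqrt5\,\sigma\delta$. So there are at most $c\delta/(\sigma w_k)$ such indices.

If $j(n)\ge k$, we use that $w_{j+1}/\rho_j$ is nondecreasing in $j$:

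$$D_n\ge\beta_nq(\mathbf u^n)>\frac{\sigma^3w_{j+1}}{3456\,\rho_j}\ge\frac{\sigma^3w_k}{6912\,\delta}.$$

By (2.11), there are again at most $c\delta/(\sigma w_k)$ such indices. This proves $\#I\le c\Gamma/\sigma$.

*Step 4: the rate.* The set $\{n\ge1:\sigma/2<\tau_n\le\sigma\}$ has at most $1+\#I$ elements, and it is empty unless $\sigma<18\delta\le3\Gamma$. It therefore has at most $c\Gamma/\sigma$ elements. Summing over $\sigma=2\varepsilon,4\varepsilon,\dots$ gives

$$\#\{n:\tau_n>\varepsilon\}\le c\Gamma/\varepsilon\qquad(\varepsilon>0).$$

Since $\{\tau_n\}$ is nonincreasing, $\tau_n\le c\Gamma/n$. This proves (2.5).

*Step 5: strong convergence.* By Step 4, (D3) and (D4), $J_n\to\infty$. Fix $j\ge1$. For large $n$, (D1) gives

$$\|u^n_j-u^n_0\|=\mu_na_j\|v^n_j\|\le\mu_na_j\rho_j.$$

By (2.8), the sequence $\{v^n_j-v^n_0\}_n$ converges strongly. As $\|v^n_j\|\le\rho_j$, we obtain

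$$\limsup_{n,n'\to\infty}\|v^n_0-v^{n'}_0\|\le2\rho_j.$$

Letting $j\to\infty$ shows that $\{v_0^n\}$ is Cauchy. Hence every component converges, and dominated convergence gives convergence in $\mathbf H$. □

## 3 Strong Convergence and Rate Theorems

We first treat the extragradient method. The choice $J_n\equiv\infty$ below is exactly (1.2) for the fixed problem $VI(K,\mathbf A)$. Finite values of $J_n$ give a version with finite storage.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, with $\Omega=VI(C,A)\ne\emptyset$. Let $\rho>0$, $0<\lambda\le1/(2L)$ and $\mathbf v^0\in K_{J_1}$; for example, $\mathbf v^0=(2x_0,0,0,\dots)$ with $x_0\in C$. For $n\ge1$ let*

$$\begin{cases}\mathbf y^n=P_{K_{J_n}}(\mathbf v^{n-1}-\lambda\mathbf A\mathbf v^{n-1}),\\ \mathbf v^n=P_{K_{J_n}}(\mathbf v^{n-1}-\lambda\mathbf A\mathbf y^n),\end{cases} \tag{3.1}$$

*where $1\le J_1\le J_2\le\dots\le\infty$ and $\rho_{J_{n+1}}\le\|\mathbf v^n-\mathbf v^{n-1}\|/48$. Put $x_n=E\mathbf v^n$ and $\delta_n=\operatorname{dist}(x_n,\Omega)$.*

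*Then $\{x_n\}$ and $\{E\mathbf y^n\}$ converge strongly to a point $x^*\in\Omega$. For all $m\ge0$, $n\ge1$ and $z\in\Omega$,*

$$\|x_{m+n}-z\|\le\sqrt2\,\|x_m-z\|, \tag{3.2}$$

$$\operatorname{res}_A(x_{m+n})\le\frac1\lambda\min\Big\{\frac{c\,\Lambda(\delta_m)}n,\ \frac{12\,\delta_m}{\sqrt n}\Big\}. \tag{3.3}$$

*In particular, $\operatorname{res}_A(x_n)=o(1/n)$.*

*Proof.* We verify the hypotheses of Lemma 2.3. Condition (D4) is assumed.

Fix $n$ and work in $\mathbf H_{J_n}$. Let $\Phi$ be $\lambda\mathbf A$ followed by the orthogonal projection onto $\mathbf H_{J_n}$. On $K_{J_n}$ it is monotone and $\frac12$-Lipschitz. Write

$$\mathbf v=\mathbf v^{n-1},\quad\mathbf y=\mathbf y^n,\quad\mathbf v^+=\mathbf v^n,\quad\mathbf u=\mathbf v-\mathbf v^+,\quad\mathbf t=\mathbf v-\mathbf y.$$

The vectors $\mathbf g'=\mathbf t-\Phi\mathbf v$ and $\mathbf g^+=\mathbf u-\Phi\mathbf y$ are normal to $K_{J_n}$ at $\mathbf y$ and at $\mathbf v^+$, respectively. By Lemma 2.2,

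$$g^+_j=\xi_n+\mu_na_jv^n_j\quad(j\le J_n),\qquad\xi_n\in N_Cx_n,\qquad\mu_nq(\mathbf v^n)=\mu_n.$$

Thus (D1) holds with $d_n=\lambda AE\mathbf y^n+\xi_n$.

Next let $\mathbf p\in K_{J_n}$ with $E\mathbf p\in\Omega$. Monotonicity gives $\langle\Phi\mathbf y,\mathbf y-\mathbf p\rangle\ge0$. Since $\langle\mathbf g',\mathbf v^+-\mathbf y\rangle\le0$, we also have

$$\langle\Phi\mathbf y,\mathbf v^+-\mathbf y\rangle\ge\langle\mathbf t,\mathbf v^+-\mathbf y\rangle-\tfrac12\|\mathbf t\|\,\|\mathbf v^+-\mathbf y\|.$$

Consequently,

$$\begin{aligned}\|\mathbf v-\mathbf p\|^2-\|\mathbf v^+-\mathbf p\|^2&=\|\mathbf u\|^2+2\langle\Phi\mathbf y+\mathbf g^+,\mathbf v^+-\mathbf p\rangle\\ &\ge\|\mathbf t\|^2+\|\mathbf v^+-\mathbf y\|^2-\|\mathbf t\|\,\|\mathbf v^+-\mathbf y\|+2\langle\mathbf g^+,\mathbf v^+-\mathbf p\rangle\\ &\ge\tfrac14\|\mathbf u\|^2+\mu_n\big(1-q(\mathbf p)+q(\mathbf v^+-\mathbf p)\big).\end{aligned} \tag{3.4}$$

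The last line uses (2.4) and $a^2+b^2-ab\ge(a+b)^2/4$. This proves (D2).

To prove (D3), put $\mathbf s^n=\Phi\mathbf v^++\mathbf g^+$ and $h_n=\lambda Ax_n+\xi_n$. The zeroth component of $\mathbf s^n$ is $h_n$, so

$$\lambda\operatorname{res}_A(x_n)\le\|h_n\|\le\sqrt2\,\|\mathbf s^n\|. \tag{3.5}$$

Nonexpansiveness of the projection gives

$$\|\mathbf y-\mathbf v^+\|\le\tfrac12\|\mathbf t\|\le\tfrac12\big(\|\mathbf u\|+\|\mathbf y-\mathbf v^+\|\big).$$

As $\mathbf s^n-\mathbf u=\Phi\mathbf v^+-\Phi\mathbf y$, it follows that

$$\|\mathbf s^n-\mathbf u\|\le\tfrac12\|\mathbf y-\mathbf v^+\|\le\tfrac12\|\mathbf u\|. \tag{3.6}$$

Let $n\ge2$. Define $\mathbf g\in\mathbf H_{J_n}$ by $g_j=\xi_{n-1}+\mu_{n-1}a_jv^{n-1}_j$ for $j\le J_n$, and put $\mathbf s=\Phi\mathbf v+\mathbf g$. The components of $\mathbf s$ agree with those of $\mathbf s^{n-1}$ for $j\le J_{n-1}$, and they equal $h_{n-1}$ for $J_{n-1}<j\le J_n$. Hence, by (3.5),

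$$\|\mathbf s\|^2\le(1+2\omega_n)\|\mathbf s^{n-1}\|^2,\qquad\omega_n=\sum_{J_{n-1}<j\le J_n}w_j. \tag{3.7}$$

By monotonicity and (2.4),

$$\langle\Phi\mathbf v-\Phi\mathbf v^+,\mathbf u\rangle\ge0,\quad\langle\mathbf g,\mathbf t\rangle\ge0,\quad\langle\mathbf g',\mathbf u-\mathbf t\rangle\ge0,\quad-\langle\mathbf g^+,\mathbf u\rangle\ge\tfrac{\mu_n}2q(\mathbf u).$$

Adding these inequalities and using $\Phi\mathbf v+\mathbf g'=\mathbf t$, we get

$$\begin{aligned}\mu_nq(\mathbf u)&\le2\langle\mathbf s,\mathbf t\rangle+2\langle\mathbf t,\mathbf u-\mathbf t\rangle-2\langle\mathbf s^n,\mathbf u\rangle\\ &=\|\mathbf s\|^2-\|\mathbf s^n\|^2-\|\mathbf s-\mathbf t\|^2-\|\mathbf u-\mathbf t\|^2+\|\mathbf s^n-\mathbf u\|^2\\ &\le\|\mathbf s\|^2-\|\mathbf s^n\|^2.\end{aligned} \tag{3.8}$$

The last step uses (3.6) and $\mathbf u-\mathbf t=\mathbf y-\mathbf v^+$. Now set

$$\tau_n^2=\|\mathbf s^n\|^2\prod_{l>n}(1+2\omega_l).$$

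The product lies in $[1,e]$, because $\sum_l\omega_l\le1/2$. So (3.6)–(3.8) give (D3).

Lemma 2.3 and (3.5) now give strong convergence of $\{x_n\}$, inequality (3.2) and the first bound in (3.3). For the second bound, sum (3.4) with $\mathbf p$ chosen as in (2.6) at time $m$. This gives $\sum_{l>m}\|\mathbf u^l\|^2\le8\delta_m^2$. By (D3), $n\tau_{m+n}^2\le72\delta_m^2$, and (3.5) yields the bound.

Passing to the limit in (2.1) shows that $x^*\in\Omega$, and (3.6) shows that $E\mathbf y^n\to x^*$. Finally, $\Lambda(\delta_m)\to0$, so (3.3) with $m=\lfloor n/2\rfloor$ gives $\operatorname{res}_A(x_n)=o(1/n)$. □

By (3.5) and (3.6), $\|\mathbf v^n-\mathbf v^{n-1}\|\ge\lambda\operatorname{res}_A(x_n)/3$. If $J_1=1$ and each later $J_n$ is as small as allowed, then

$$J_n\le1+\max\big\{0,\ \log_2\big(144\rho/(\lambda\varepsilon)\big)\big\}$$

until the residual first falls to $\varepsilon$. Each iteration evaluates $A$ twice, at points of $C$.

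For a nonexpansive mapping, neither the extragradient step nor averaging is needed.

**Theorem 3.2.** *Let $S:C\to C$ be nonexpansive with $Fix(S)\ne\emptyset$. Let $\mathbf A$ be the lifting of $A=I-S$, and define*

$$\mathbf S=P_K(I-\mathbf A):K\to K.$$

*Then $\mathbf S$ is nonexpansive, and $Fix(\mathbf S)=\{\mathbf v\in K:E\mathbf v\in Fix(S)\}$. For each $\mathbf v^0\in K$, the Picard iterates $\mathbf v^n=\mathbf S^n\mathbf v^0$ converge strongly to a fixed point of $\mathbf S$. With $x_n=E\mathbf v^n$,*

$$\|\mathbf v^{m+n}-\mathbf v^{m+n-1}\|+\|x_{m+n}-Sx_{m+n}\|\le\frac cn\,\Lambda\big(\operatorname{dist}(x_m,Fix(S))\big)\qquad(m\ge0,\ n\ge1).$$

*In particular, both terms are $o(1/n)$.*

*Proof.* Since $S$ is nonexpansive, $2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$. The same inequality holds for $\mathbf A$, so $I-\mathbf A$ and $\mathbf S$ are nonexpansive. The fixed point set is $VI(K,\mathbf A)$, which has the stated form by (2.2).

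Take $J_n\equiv\infty$ and $\tau_n=\|\mathbf u^n\|$. Put $\mathbf b^n=(I-\mathbf A)\mathbf v^{n-1}$ and $\mathbf g^n=\mathbf b^n-\mathbf v^n$. Lemma 2.2 gives (D1) with $d_n=Ax_{n-1}+\xi_n$, where $\xi_n\in N_Cx_n$.

If $\mathbf p\in Fix(\mathbf S)$, then $\mathbf A\mathbf p=0$, so

$$\|\mathbf v^{n-1}-\mathbf p\|^2\ge\|\mathbf b^n-\mathbf p\|^2\ge\|\mathbf v^n-\mathbf p\|^2+2\langle\mathbf g^n,\mathbf v^n-\mathbf p\rangle.$$

Together with (2.4), this gives (D2). Similarly,

$$\begin{aligned}\|\mathbf u^n\|^2\ge\|\mathbf b^n-\mathbf b^{n+1}\|^2&\ge\|\mathbf u^{n+1}\|^2+2\langle\mathbf g^n-\mathbf g^{n+1},\mathbf u^{n+1}\rangle\\&\ge\|\mathbf u^{n+1}\|^2+\mu_{n+1}q(\mathbf u^{n+1}),\end{aligned}$$

which is (D3). Finally, $d_n=u_0^n$, so (2.2) gives

$$\|x_n-Sx_n\|\le\|d_n\|+\|Ax_n-Ax_{n-1}\|\le(\sqrt2+2)\tau_n.$$

Lemma 2.3 and the continuity of $\mathb S$ complete the proof. □

We turn to error bounds. The method does not need to know their constants, or whether they hold.

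**Corollary 3.3.** *In Theorem 3.1, suppose that for some $\kappa>0$ and $\gamma\in(0,1]$,*

$$\operatorname{dist}(x,\Omega)\le\kappa\,\operatorname{res}_A(x)^\gamma\qquad(x\in C,\ \|x-x_0\|\le3\delta_0). \tag{3.9}$$

*For $0<\varepsilon<\delta_0$, put $\ell=\log(e+(\rho+\delta_0)/\varepsil)$ and $b=1+\delta_0/\rho$. Then $\|x_n-x^*\|\le\varepsilon$ for all $n\ge N$, where*

$$N=\begin{cases}c_\gamma\big(b\lambda^{-1}\kappa^{1/\gamma}\varepsilon^{1-1/\gamma}\ell^2+\ell\big),&\gamma<1,\\[2pt] c\min\big\{(1+b\kappa/\lambda)\,\ell^3,\ (1+\kappa^2/\lambda^2)\,\ell\big\},&\gamma=1,\end{cases}$$

*and $c_\gamma$ depends only on $\gamma$. Thus the convergence is linear if $\gamma=1$. If $\gamma<1$, then*

$$\|x_n-x^*\|=O\Big(\big(n^{-1}\log^2n\big)^{\gamma/(1-\gamma)}\Big).$$

*Proof.* By (3.2), inequality (3.9) applies to every iterate, and $\|x_n-x^*\|\le2\sqrt2\,\delta_m$ for $n\ge m$. It therefore suffices to reach $\delta_m\le\varepsilon/3$.

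The function $\Lambda$ is increasing, and $\Lambda(t)\le bt\log^2(e+\rho/t)$ for $t\le\delta_0$. If $\delta_m\le t\le\delta_0$, then (3.3) and (3.9) give $\delta_{m+n}\le t/2$ as soon as

$$n\ge cb\lambda^{-1}(2\kappa)^{1/\gamma}t^{1-1/\gamma}\log^2(e+\rho/t).$$

For $\gamma=1$, the condition $n\ge(24\kappa/\lambda)^2$ also suffices. Add these counts over those $t=\delta_0,\delta_0/2,\dots$ that exceed $\varepsilon/3$. There are at most $c\ell$ of them. □

**Remark 3.4.** The powers of $n$ cannot be improved, in the worst case, by methods whose iterates lie in $x_0$ plus the span of the operator values already computed. We recall a standard shift example; compare [20].

In $C=H=\mathbf R^{2n}$ let $Ve_i=e_{i+1}$ for $i<2n$ and $Ve_{2n}=-e_1$. Let $p$ be a multiple of $(1,\dots,1)$ with norm $R$, and put

$$Ax=\tfrac L2(I-V)(x-p),\qquad x_0=0.$$

The eigenvalues of the orthogonal matrix $V$ solve $\zeta^{2n}=-1$, so $\|Ax\|\ge L\|x-p\|/(2n)$. Also, $A0$ is a multiple of $e_1$. After $n$ evaluations the iterate $x$ therefore lies in $\operatorname{span}\{e_1,\dots,e_n\}$, and

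$$\|x-p\|\ge R/\sqrt2,\qquad\|Ax\|\ge LR/(2\sqrt2\,n).$$

This example satisfies (3.9) with $\kappa=(4R)^{1-\gamma}(2n/L)^\gamma$. For $\gamma=1$ it shows that order $\kappa L$ evaluations are necessary. For fixed $\gamma<1$, $\kappa$ and $L$, it gives an error of order $n^{-\gamma/(1-\gamma)}$.

Since $Fix(U)=GEP(F)$, Theorem 3.2 applied to $U$ solves (1.3) with residual $o(1/n)$, under the assumptions of Section 2 and provided a solution exists. The next corollary treats the three problems of [21] together.

**Corollary 3.5.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, let $S:C\to C$ be nonexpansive, let $F$ satisfy (A1)–(A4), and let $B:C\to H$ be $\alpha$-inverse-strongly monotone. Suppose that*

$$\Omega=Fix(S)\cap VI(C,A)\cap GEP(F)\ne\emptyset.$$

*Take $U=T_r(I-rB)$ with $0<r\le2\alpha$, and apply (3.1) to $G=A+(I-S)+(I-U)$ with $0<\lambda\le1/(2L+8)$. Then $\{x_n\}\subset C$ converges strongly to a point of $\Omega$, and*

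$$\mathcal R(x_n)=o(n^{-1/2}),\qquad\text{where }\ \mathcal R(x)=\operatorname{res}_A(x)+\|x-Sx\|+\|x-Ux\|.$$

*If $\operatorname{dist}(x,\Omega)\le\kappa\mathcal R(x)$ for all $x\in C$ with $\|x-x_0\|\le3\operatorname{dist}(x_0,\Omega)$, the convergence is linear.*

*Proof.* The mapping $G$ is monotone and $(L+4)$-Lipschitz, and $\Omega\subset VI(C,G)$. Let $x\in C$ and $z=P_\Omega x$. We have $\langle Ax,x-z\rangle\ge0$ and $2\langle x-Sx,x-z\rangle\ge\|x-Sx\|^2$, and the latter also holds with $U$ in place of $S$. Hence (2.1), applied to $G$, gives

$$\|x-Sx\|^2+\|x-Ux\|^2\le2\operatorname{res}_G(x)\operatorname{dist}(x,\Omega).$$

Since $\operatorname{res}_A(x)\le\operatorname{res}_G(x)+\|x-Sx\|+\|x-Ux\|$, we obtain

$$\mathcal R(x)\le\operatorname{res}_G(x)+4\sqrt{\operatorname{res}_G(x)\operatorname{dist}(x,\Omega)}. \tag{3.10}$$

So $VI(C,G)=\Omega$, and Theorem 3.1 gives the convergence and the rate. Under the error bound, (3.10) yields $\operatorname{dist}(x,\Omega)\le(2\kappa+16\kappa^2)\operatorname{res}_G(x)$. Corollary 3.3 then applies with $\gamma=1$. □

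**Corollary 3.6.** *Let $T:C\to C$ be $L$-Lipschitz and pseudocontractive, that is, $I-T$ is monotone, and let $Fix(T)\ne\emptyset$. Apply (3.1) to $I-T$ with $0<\lambda\le1/(2L+2)$. Then $\{x_n\}$ converges strongly to a fixed point of $T$, and $\|x_n-Tx_n\|=o(1/n)$.*

*Proof.* Combine Theorem 3.1 with (2.2). □

**Remark 3.7.** Unlike (1.4), the method need not select $P_\Omega x_0$. Inequality (3.2) gives only $\|x^*-P_\Omega x_0\|\le\sqrt2\,\delta_0$. Each lifted projection requires the exact solution of a scalar equation, and the absolute constants have not been optimized. Under error bounds, our estimates carry logarithmic factors that suitably restarted methods avoid. We do not know whether another fixed lifting can remove them.
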